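\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\htau}{\hat\tau}
\newcommand{\hsig}{\hat\sigma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}

\begin{document}
\title{\textbf{Investment under Order-Preserving Markov Uncertainty:\\
Equations for the Optimal Boundaries}}
\author{Claude}
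\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Ferrari and Salminen showed that the boundary of an
irreversible investment problem solves a scalar equation, and is continuous,
when the economic shock is a L\'evy process that hits points. We extend their
theorem to every nonexplosive order-preserving Feller process on the real line,
and we allow capacity to be resold at a constant price below its cost. Their
assumptions on the profit (strict concavity, supermodularity, Inada-type limits
and integrability) are kept. Siegmund duality takes the place of the Wiener-Hopf
factorization. The boundaries are determined point by point by two equations
built from the exit problem of the dual process, which reduce to one equation
when investment is irreversible. Each finite boundary is continuous outside a
countable set that depends only on the shock. For irreversible investment with a
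strictly supermodular profit, this is exactly the set of jumps of the boundary.
It is empty for L\'evy processes and for jump-diffusions with Lipschitz
coefficients and monotone jumps. We also show that order preservation is
necessary for both boundaries to be nondecreasing for all profits, resale prices
and discount rates. Explicit results include a mean-reverting shock with upward
jumps.
\smallskip

\textbf{Key words}: free-boundary, irreversible investment, costly
reversibility, Dynkin game, stochastic monotonicity, Siegmund duality.
\smallskip

\textbf{MSC2020 subject classification}: 93E20, 60G40, 60J25, 91B70.
\smallskip

\textbf{JEL classification}: C61, D25, E22.

\section{Introduction}

A firm that cannot recover the full cost of its capital will expand only when
market conditions are sufficiently good (see \cite{DP} for the economic
background). If these conditions are described by a one-dimensional Markov
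process $X$, the policy is given by a curve $b$: the firm invests just enough to
keep its capacity above $b(X_t)$. If capital can be resold, a second curve
$\bar b$ says when to do so. The firm's problem is one of singular stochastic
control. Its marginal value is the value of an optimal stopping problem, or of a
stopping game when resale is possible, and the curves are the corresponding
free-boundaries (see, e.g., \cite{GT}, \cite{KW} and \cite{RS}).

Our starting point is the main result of Ferrari and Salminen, Theorem 3.3 of
\cite{FS}. Let the marginal profit $\pi_c(x,c)$ be nondecreasing in the shock $x$
and strictly decreasing in the capacity $c$, and let $r$ be the discount rate.
Suppose that $X$ is a L\'evy process, neither compound Poisson nor a
subordinator, which hits every point with positive probability. Under Inada-type
and integrability conditions, they prove that the irreversible investment
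boundary is continuous and that $b(x)$ is the unique root $y$ of
\begin{equation}\label{FSeq}
\EE_0\big\{\pi_c(x+I_{T_r},y)\big\}=r .
\end{equation}
Here $I$ is the running infimum of $X$, and $T_r$ is an independent exponential
time with rate $r$. This equation involves the boundary at a single point, and
the law appearing in it does not depend on the profit. It is derived from the
representation theorem of \cite{BEK} and the Wiener-Hopf factorization.

Among L\'evy processes, the hitting condition is known not to be essential for
formulas of this kind. The law of the infimum gives the Gittins index in
\cite{KM}, and the thresholds of related control problems in \cite{Boy},
\cite{MMO}, \cite{NY} and \cite{Sexton}. These formulas all rely on independent
increments. For regular diffusions one can use the scale function and speed
measure instead, as in \cite{BB}, \cite{Ferrari} and \cite{Karatzas}. For more
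general Markov processes there are verification theorems, which require a
representation of the reward as an expected supremum \cite{CST}, or one-sided
jumps \cite{CM}. With resale, the boundaries were characterized in \cite{AE} for
geometric Brownian motion and in \cite{FP} for diffusions. For L\'evy processes,
\cite{MO} relates two-sided control to a stopping game, and \cite{AMS} gives a
verification theorem for such games in terms of two unknown averaging functions.
We know of no counterpart of \eqref{FSeq} for a general shock with
state-dependent dynamics and jumps in both directions.

In this paper we show that such an equation holds for every order-preserving
Feller process on $\RR$. This class contains all L\'evy processes, all
nonexplosive regular diffusions on $\RR$ and all L\'evy-driven
Ornstein-Uhlenbeck processes. Let $\htau_x$ be the first passage time above $x$
of the Siegmund dual of $X$. Under the assumptions of \cite{FS} on the profit,
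the irreversible investment boundary $b(x)$ is the unique root $y$ of
\begin{equation}\label{neweq}
\pi_c(x,y)-\int_{-\infty}^{x}\hE_z\big\{e^{-r\htau_x}\big\}\,d_z\pi_c(z,y)=r .
\end{equation}
For a L\'evy process this is \eqref{FSeq}. Equation \eqref{neweq} is a special
case of our main result, Theorem \ref{main}, which covers every resale price
$q\in[0,1)$. We obtain two complements. First, $b$ can be discontinuous in this
generality, and for irreversible investment with $\pi_c$ strictly increasing in
the shock we determine its jumps exactly (Corollary \ref{irrev}). Second, a
Feller process whose two boundaries are nondecreasing for all data must be order
preserving (Theorem \ref{converse}).

Two ideas in the proof come from elsewhere. The equivalence between reflecting a
monotone process and absorbing its dual is due to Siegmund \cite{Siegmund}.
Reflection at the current state is a monotone form of the restart problem by
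which Katehakis and Veinott \cite{KV} compute the Gittins index of a Markov
chain. Our task is to identify the boundaries at every point in continuous time,
with no description of the generator and no smooth fit. The main tools for this
are Lemmas \ref{contlemma} and \ref{comparison}.

Section \ref{sec2} describes the investment problem and its solution through a
stopping game. The equations, the continuity criterion and the converse are
proved in Section \ref{sec3}. Section \ref{sec4} treats particular shocks.

\section{The Optimal Investment Problem}\label{sec2}

\subsection{Setting and Assumptions}

Throughout, $X$ is a \emph{Feller process}. By this we mean a time-homogeneous
strong Markov process on $\RR$ with infinite lifetime and c\`adl\`ag,
quasi-left-continuous paths, whose semigroup $(P_t)$ maps bounded continuous
functions to continuous functions. We use its augmented natural filtration. For
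a discount rate $r>0$ we write
\[
Rf(x):=\EE_x\Big\{\int_0^\infty e^{-rt}f(X_t)\,dt\Big\},\quad
\tau_\beta:=\inf\{t\ge0:X_t\ge\beta\},\quad
\sigma_\alpha:=\inf\{t\ge0:X_t\le\alpha\}.
\]
Stopping times may be infinite, in which case discounted terminal payments
vanish. The integral of $f$ against a measure $m$ is denoted by $m(f)$.

The first of the following assumptions is in force everywhere except in Section
\ref{secconverse}. The second is always in force.

\begin{assumption}\label{Aorder}
$X$ is order preserving: $P_tf$ is nondecreasing for every $t\ge0$ and every
bounded nondecreasing $f$.
\end{assumption}

\begin{assumption}\label{Aprofit}
The operating profit $\pi:\RR\times[0,\infty)\to[0,\infty)$ is continuous and has
a continuous partial derivative $\pi_c$ on $\RR\times(0,\infty)$. Moreover:
\begin{enumerate}
\item $c\mapsto\pi_c(x,c)$ is strictly decreasing, with limit $\infty$ at $0$ and
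limit $\kappa$ at $\infty$, for a constant $\kappa\in[0,r)$;
\item $x\mapsto\pi_c(x,c)$ is nondecreasing;
\item the functions $g_c:=\pi_c(\cdot,c)$ satisfy $Rg_c(x)<\infty$ for all
$x\in\RR$ and $c>0$.
\end{enumerate}
\end{assumption}

\noindent Assumption \ref{Aprofit} collects Assumptions 2.1, 2.2 and 2.8 of
\cite{FS}, where the profit is written as a function of $e^x$.

Capacity is bought at price $1$ and sold at price $q\in[0,1)$. A capacity plan is
a nonnegative adapted c\`adl\`ag process $C$ of locally finite variation, with
$C_{0-}=y\ge0$ and minimal decomposition $C=y+\nu^+-\nu^-$. It is
\emph{admissible} if
$\EE_x\{\int_{[0,\infty)}e^{-rt}(d\nu^+_t+d\nu_t^-)\}<\infty$. The firm maximizes
\begin{equation}\label{J}
\mathcal J_{x,y}(C):=\EE_x\Big\{\int_0^\infty e^{-rt}\pi(X_t,C_t)\,dt
-\int_{[0,\infty)}e^{-rt}\big(d\nu^+_t-q\,d\nu^-_t\big)\Big\}
\end{equation}
over admissible plans.

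\subsection{The Stopping Game and the Free-Boundaries}

For a function $g$ with $R|g|<\infty$ let
\begin{equation}\label{game}
v[g](x):=\inf_\tau\sup_\sigma\EE_x\Big\{\int_0^{\tau\wedge\sigma}e^{-rt}g(X_t)\,dt
+e^{-r\tau}\one_{\{\tau\le\sigma\}}+q\,e^{-r\sigma}\one_{\{\sigma<\tau\}}\Big\}.
\end{equation}
Then $q\le v[g]\le1$, the map $g\mapsto v[g]$ is nondecreasing, and
$|v[g]-v[f]|\le R|g-f|$. Hence $v(x,y):=v[g_y](x)$ is continuous and
nonincreasing in $y$. The \emph{investment} and \emph{disinvestment boundaries}
are
\[
b(x):=\sup\{y>0:v(x,y)=1\},\qquad \bar b(x):=\inf\{y>0:v(x,y)=q\},
\]
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Thus $v(x,y)=1$ if and only if
$y\le b(x)$, and $v(x,y)=q$ if and only if $y\ge\bar b(x)$. The boundary $b$ is
finite, because $v(x,y)\le Rg_y(x)\to\kappa/r<1$ as $y\to\infty$ when
$rq\le\kappa$. For general $q$, finiteness is part of Theorem \ref{main}.

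\begin{remark}\label{remirrev}
Suppose that $rq\le\kappa$, for instance that $q=0$. Then $g_y>rq$, so
$\sigma=\infty$ is pathwise optimal in \eqref{game} and
\[
v(x,y)=q+\inf_\tau\EE_x\Big\{\int_0^\tau e^{-rt}\big(g_y(X_t)-rq\big)dt
+(1-q)e^{-r\tau}\Big\}.
\]
Distinguishing $\tau\le1$ from $\tau>1$ shows that $v>q$, so $\bar b\equiv\infty$.
This is the irreversible case. The functions $v$ and $b$ are then those defined
in (2.12) and (2.13) of \cite{FS}.
\end{remark}

Let $\GG$ be the set of continuous nondecreasing $g:\RR\to\RR$ with $R|g|<\infty$
everywhere. For $g\in\GG$, $h>0$ and bounded $f$ put
\[
G_hg(x):=\EE_x\Big\{\int_0^he^{-rt}g(X_t)\,dt\Big\},\qquad
S_hf:=G_hg+e^{-rh}P_hf .
\]

\begin{lemma}\label{basic}
(a) For $g\in\GG$, the functions $Rg$ and $G_hg$ are continuous and
nondecreasing, and $h^{-1}G_hg\to g$ locally uniformly as $h\downarrow0$.

(b) If $\alpha<\gamma$, then $\sup_{z\ge\gamma}\PP_z(\sigma_\alpha\le h)\to0$ as
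$h\downarrow0$.
\end{lemma}
\begin{proof}
(a) For bounded $g$, continuity, monotonicity and pointwise convergence are
immediate. In general we truncate. The function $f_k:=(g-k)^+$ is nondecreasing,
so on $(-\infty,x]$ we have $G_hf_k\le Rf_k\le Rf_k(x)$, which tends to $0$ as
$k\to\infty$. Choose $s_0>0$ with $\PP_{x+1}(X_s\ge x)\ge1/2$ for $s\le s_0$. Then
$P_tf_k(x)\le2P_{t+s}f_k(x+1)$ for these $s$. Integrating over $s$ gives
$\sup_{t\le1}P_tf_k(x)\le K\,Rf_k(x+1)\to0$, with $K$ independent of $k$. The
lower tail of $g$ is treated symmetrically. Finally, monotone functions that
converge pointwise to a continuous limit converge locally uniformly.

(b) Fix $\gamma'\in(\alpha,\gamma)$. By the Markov property and induction,
$\PP_z(X_{t_1}\ge\gamma',\dots,X_{t_n}\ge\gamma')$ is nondecreasing in $z$. So the
supremum is at most $\PP_\gamma(\inf_{t\le h}X_t<\gamma')$, which tends to $0$.
\end{proof}

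Let $\KK_g$ be the set of bounded functions $f$ satisfying
\begin{equation}\label{incr}
0\le f(x')-f(x)\le Rg(x')-Rg(x),\qquad x<x' .
\end{equation}
This set is equicontinuous, so every uniformly bounded sequence in it has a
subsequence converging locally uniformly to an element of $\KK_g$. If
$f\in\KK_g$, then $S_hf$ also satisfies \eqref{incr}, because
$Rg-S_hf=e^{-rh}P_h(Rg-f)$.

For bounded $u$ set $N^u_t:=e^{-rt}u(X_t)+\int_0^te^{-rs}g(X_s)\,ds$. We call a
bounded continuous $u$ a \emph{subsolution} for $g$ on a set $J$ if
$\EE_xN^u_\rho\le\EE_xN^u_{\rho'}$ for all $x$ and all stopping times
$\rho\le\rho'$ such that $X_t\in J$ for $\rho\le t<\rho'$. The opposite inequality
defines a \emph{supersolution}. Both properties are preserved under convex
combinations and under bounded, locally uniform limits.

\begin{lemma}\label{stab}
(a) Let $\alpha\in[-\infty,\infty)$. A subsolution on $(\gamma,\infty)$ for every
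$\gamma>\alpha$ is a subsolution on $(\alpha,\infty)$.

(b) Let $h_n\to0$, and let $u_n$ be uniformly bounded continuous functions
converging locally uniformly to $u$. If $u_n\le S_{h_n}u_n$ on $J$, then $u$ is a
subsolution on $J$.

The same statements hold for supersolutions, with left half-lines in (a) and the
opposite inequality in (b).
\end{lemma}
\begin{proof}
(a) Let $X>\alpha$ on $[\rho,\rho')$ and let $\gamma_k\downarrow\alpha$. The times
$\rho_k:=\rho'\wedge\inf\{t\ge\rho:X_t\le\gamma_k\}$ increase to some
$\rho''\le\rho'$. By quasi-left-continuity, $X_{\rho_k}\to X_{\rho''}$ on
$\{\rho''<\infty\}$. On $\{\rho''<\rho'\}$ this would give $X_{\rho''}\le\alpha$,
so $\rho''=\rho'$ a.s. Now let $k\to\infty$ in
$\EE_xN^u_\rho\le\EE_xN^u_{\rho_k}$.

(b) Write $h=h_n$, and round $\rho,\rho'$ up to multiples $\rho_n,\rho_n'$ of $h$.
Then
\[
N^{u_n}_{\rho'_n}-N^{u_n}_{\rho_n}
=\sum_{j\ge0}\one_{\{\rho\le jh<\rho'\}}\big(N^{u_n}_{(j+1)h}-N^{u_n}_{jh}\big).
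\]
The series is absolutely integrable and each term has nonnegative expectation.
Right-continuity and dominated convergence give the claim.
\end{proof}

The next characterization is of a familiar type (cf.\ \cite{EP}). We prove it by
a discretization that will be used again.

\begin{proposition}\label{char}
For $g\in\GG$, $v[g]$ is the unique continuous nondecreasing function $u$ with
values in $[q,1]$ that is a subsolution on $\{u>q\}$ and a supersolution on
$\{u<1\}$.
\end{proposition}
\begin{proof}
Let $u$ be such a function, and let $\tau^*$ and $\sigma^*$ be the first times at
which $u(X)$ equals $1$ and $q$. The payoff of $(\tau^*,\sigma)$ in \eqref{game} is
at most $\EE_xN^u_{\tau^*\wedge\sigma}\le u(x)$. The payoff of $(\tau,\sigma^*)$
is at least $\EE_xN^u_{\tau\wedge\sigma^*}\ge u(x)$. Hence $u=v[g]$.

For existence, note that $f\mapsto(q\vee S_hf)\wedge1$ is a contraction of
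$\KK_g$ in the supremum norm. Its fixed points $v_h$ converge locally uniformly
to some $u\in\KK_g$ along a sequence $h\to0$. If $u(\gamma)>q$, then eventually
$v_h>q$ on $(\gamma,\infty)$, and so $v_h\le S_hv_h$ there. By Lemma \ref{stab},
$u$ is a subsolution on $\{u>q\}$. The supersolution property is symmetric.
\end{proof}

In particular $v(\cdot,y)$ is continuous and nondecreasing. It follows that $b$
and $\bar b$ are nondecreasing, $b$ is right-continuous, and $\bar b$ is
left-continuous.

\subsection{The Optimal Capacity Plan}

We now check that $b$ and $\bar b$ describe the optimal policy. The argument
splits capacity into layers, as in \cite{GT}. This subsection is not used in the
proofs that follow it.

For $c>0$, let $\xi^c$ be the right-continuous $\{0,1\}$-valued process with
$\xi^c_{0-}=\one_{\{c<y\}}$ that switches to $1$ as soon as $c\le b(X_t)$, and to
$0$ as soon as $c\ge\bar b(X_t)$. It switches finitely often on bounded intervals
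because $v(X_t,c)$ is c\`adl\`ag, and it is nonincreasing in $c$. The process
$C^*_t:=\int_0^\infty\xi^c_t\,dc$ moves only as much as is needed to stay in
$[b(X_t),\bar b(X_t)]$. In the irreversible case,
$C^*_t=y\vee\sup_{s\le t}b(X_s)$. As in \cite{FS}, admissibility of this plan is a
separate integrability requirement.

\begin{proposition}
If $C^*$ is admissible, then it maximizes \eqref{J}. If also
$\mathcal J_{x,y}(C^*)<\infty$, it is the only maximizer.
\end{proposition}
\begin{proof}
Let $C$ be admissible. We apply the coarea formula (\cite{AFP}, Theorem 3.40) to
its paths. For a.e.\ $c$, the process $\one_{\{C_t>c\}}$ agrees for a.e.\ $t$ with
an adapted right-continuous step process $\eta^c$, with
$\eta^c_{0-}=\one_{\{c<y\}}$, and $d\nu^\pm=\int_0^\infty(d\eta^c)^\pm\,dc$. For
$C=C^*$ we have $\eta^c=\xi^c$ for a.e.\ $c$. By Tonelli's theorem,
$\mathcal J_{x,y}(C)=R\pi(\cdot,0)(x)+\int_0^\infty J_c(\eta^c)\,dc$, where
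\[
J_c(\eta):=\EE_x\Big\{\int_0^\infty e^{-rt}\eta_tg_c(X_t)\,dt
-\int_{[0,\infty)}e^{-rt}\big((d\eta_t)^+-q(d\eta_t)^-\big)\Big\}.
\]
Fix $c$ such that $\eta=\eta^c$ and $\xi=\xi^c$ have finite expected discounted
variation. Let $N=N^u$ for $u=v(\cdot,c)$ and $g=g_c$. Let $\rho_0=0$, and let
$\rho_1,\rho_2,\dots$ be the successive positive jump times of $(\eta,\xi)$.
Summation by parts and $q\le v\le1$ give
\[
J_c(\eta)\le\one_{\{c<y\}}v(x,c)
+\sum_{k\ge0}\EE_x\big\{\eta_{\rho_k}(N_{\rho_{k+1}}-N_{\rho_k})\big\},
\]
with equality when $\eta$ is replaced by $\xi$. On $[\rho_k,\rho_{k+1})$ we have
$u(X)<1$ if $\eta_{\rho_k}>\xi_{\rho_k}$, and $u(X)>q$ if
$\eta_{\rho_k}<\xi_{\rho_k}$. Proposition \ref{char} therefore gives
$\EE_x\{(\eta_{\rho_k}-\xi_{\rho_k})(N_{\rho_{k+1}}-N_{\rho_k})\}\le0$. Thus
$J_c(\eta)\le J_c(\xi)$, and $C^*$ is optimal. Uniqueness follows from strict
concavity.
\end{proof}

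\section{The Equations for the Optimal Boundaries}\label{sec3}

The equations rest on a simple observation. For a continuous nondecreasing
function, truncating the values amounts to truncating the argument. Truncating
the values of $S_hf$ gave the game in Proposition \ref{char}. Truncating its
argument gives a linear problem for the shock reflected at two barriers. We first
compute the laws of this reflected shock.

\subsection{The Dual Process and the Reflected Laws}

The \emph{Siegmund dual} of $X$ (see \cite{Siegmund}) is the Markov process $\hX$
on $[-\infty,\infty]$, absorbed at $\pm\infty$, defined by
\begin{equation}\label{dual}
\hP_z(\hX_t\le x)=\PP_x(X_t\ge z),\qquad x\in\RR,\ z\in[-\infty,\infty].
\end{equation}
The right-hand side is nondecreasing and upper semicontinuous in $x$, so it is a
distribution function. The Chapman-Kolmogorov equations follow from those of $X$
by Fubini's theorem. For $x_1<x_2$,
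\[
\sup_{z\le x_1}\hP_z(\hX_t>x_2)\le\PP_{x_2}(X_t<x_1),\qquad
\sup_{z\ge x_2}\hP_z(\hX_t\le x_1)\le\PP_{x_1}(X_t\ge x_2),
\]
and both bounds vanish as $t\downarrow0$. So $\hX$ is stochastically continuous,
uniformly on the compact space $[-\infty,\infty]$. By the Dynkin-Kinney theorem
(\cite{Sato}, Theorem 11.1), such a process has a c\`adl\`ag version, which we
fix. Put
\[
\htau_\beta:=\inf\{t\ge0:\hX_t>\beta\},\qquad
\hsig_\alpha:=\inf\{t\ge0:\hX_t<\alpha\}.
\]
For $\alpha<\beta$, right-continuity shows that these times coincide only when
both are infinite.

Let $\alpha<\beta$ be real, and let $\Lambda$ be the projection of $\RR$ onto
$[\alpha,\beta]$. Consider the chain $(Z_k)$ that starts at $\Lambda x$ and moves
by a step of $P_h$ followed by $\Lambda$. Let $Q^h(x,\cdot)$ be the law of
$Z_{\lfloor T_r/h\rfloor}$. From now on $h=2^{-n}$.

\begin{proposition}\label{laws}
As $h\to0$, $Q^h(\beta,\cdot)$ and $Q^h(\alpha,\cdot)$ converge weakly to
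probability measures $\mu^+_{\alpha,\beta}$ and $\mu^-_{\alpha,\beta}$ on
$[\alpha,\beta]$. For all but countably many $z\in(\alpha,\beta)$,
\begin{equation}\label{mupm}
\mu^+_{\alpha,\beta}([\alpha,z])
=\hE_z\big\{e^{-r\htau_\beta};\,\htau_\beta<\hsig_\alpha\big\},\qquad
\mu^-_{\alpha,\beta}([z,\beta])
=\hE_z\big\{e^{-r\hsig_\alpha};\,\hsig_\alpha<\htau_\beta\big\}.
\end{equation}
Both measures are stochastically nondecreasing in $\alpha$ and $\beta$,
left-continuous in $\alpha$, and right-continuous in $\beta$.
\end{proposition}
\begin{proof}
Let $\widehat\Lambda z$ equal $-\infty$, $z$ or $+\infty$ according as
$z\le\alpha$, $\alpha<z\le\beta$ or $z>\beta$. Then $\Lambda x\ge z$ if and only
if $x\ge\widehat\Lambda z$. By \eqref{dual} and induction,
$\PP(Z_k\ge z)=\hP_z(Y_k\le x)$, where $Y$ is the dual process observed on the
grid $h\mathbb N_0$, with $\widehat\Lambda$ applied at each observation. Let
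$\htau^h$ and $\hsig^h$ be the first grid times with $\hX>\beta$ and
$\hX\le\alpha$. We obtain
\[
Q^h(\beta,[\alpha,z))=\hE_z\{e^{-r\htau^h};\htau^h<\hsig^h\},\qquad
Q^h(\alpha,[z,\beta])=\hE_z\{e^{-r\hsig^h};\hsig^h<\htau^h\}.
\]
By right-continuity, $\htau^h\downarrow\htau_\beta$. The Feller property and
\eqref{dual} give $\hP_z(\hX_t=\alpha)\le\PP_\alpha(X_t=z)$. Hence, for all but
countably many $z$, the dual a.s.\ avoids $\alpha$ at dyadic times, and then
$\hsig^h\downarrow\hsig_\alpha$. Since the limiting times have no finite ties, the
distribution functions converge as claimed.

For nondecreasing $f$, $Q^hf(x)$ is nondecreasing in $x$, $\alpha$ and $\beta$.
This gives the monotonicity. The one-sided continuity follows from \eqref{mupm},
since $\hsig_{\alpha'}\downarrow\hsig_\alpha$ as $\alpha'\uparrow\alpha$ and
$\htau_{\beta'}\downarrow\htau_\beta$ as $\beta'\downarrow\beta$.
\end{proof}

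For $g\in\GG$, the function $u^h:=(1-e^{-rh})^{-1}Q^hG_hg$ is the unique bounded
solution of $u^h=(S_hu^h)\circ\Lambda$. The contraction on the right-hand side
preserves $\KK_g$, so $u^h\in\KK_g$. As $S_hu^h$ is nondecreasing,
\begin{equation}\label{gridineq}
u^h\le S_hu^h\ \text{ on }[\alpha,\infty),\qquad
u^h\ge S_hu^h\ \text{ on }(-\infty,\beta].
\end{equation}
By Lemma \ref{basic} and Proposition \ref{laws},
$ru^h(\alpha)\to\mu^-_{\alpha,\beta}(g)$ and
$ru^h(\beta)\to\mu^+_{\alpha,\beta}(g)$. Passing to a subsequence and using Lemma
\ref{stab}, we find $u_{\alpha,\beta}\in\KK_g$ such that
\begin{equation}\label{star}
\begin{gathered}
ru_{\alpha,\beta}=\mu^-_{\alpha,\beta}(g)\text{ on }(-\infty,\alpha],\qquad
ru_{\alpha,\beta}=\mu^+_{\alpha,\beta}(g)\text{ on }[\beta,\infty),\\
u_{\alpha,\beta}\text{ is a subsolution on }(\alpha,\infty)
\text{ and a supersolution on }(-\infty,\beta).
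\end{gathered}
\end{equation}

\begin{lemma}\label{infinite}
The weak limits
$\mu^+_{-\infty,\beta}:=\lim_{\alpha\to-\infty}\mu^+_{\alpha,\beta}$ and
$\mu^-_{\alpha,\infty}:=\lim_{\beta\to\infty}\mu^-_{\alpha,\beta}$ are probability
measures on $\RR$ that integrate every $g\in\GG$. For all but countably many $z$,
\begin{equation}\label{muinf}
\mu^+_{-\infty,\beta}((-\infty,z])=\hE_z\{e^{-r\htau_\beta}\},\qquad
\mu^-_{\alpha,\infty}([z,\infty))=\hE_z\{e^{-r\hsig_\alpha}\}.
\end{equation}
\end{lemma}
\begin{proof}
We treat the first limit; the second is symmetric. Let $g\in\GG$ be nonpositive
and let $x<\beta$. By \eqref{star}, $u=u_{\alpha,\beta}$ satisfies
$u(\beta)\ge u(x)\ge Rg(x)+u(\beta)\EE_x\{e^{-r\tau_\beta}\}$. Therefore
\[
\mu^+_{\alpha,\beta}(|g|)\le\frac{rR|g|(x)}{1-\EE_x\{e^{-r\tau_\beta}\}}
\qquad\text{for all }\alpha<\beta .
\]
Taking $\one_{(-\infty,-k-1]}\le|g|\le\one_{(-\infty,-k]}$ proves tightness, so the
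monotone limit is a probability measure. The same bound and Fatou's lemma give
the integrability.

To deduce \eqref{muinf} from \eqref{mupm}, we must show that the event
$\{\hsig_\alpha<\htau_\beta<\infty\text{ for all }\alpha\}$ is null. Fix a dyadic
$t$. Apply the Markov property and \eqref{dual} at the first grid time with
$\hX<\alpha$, and refine the grid. This yields
\[
\hP_z(\hsig_\alpha<t,\ \hX_t>\beta)\le\PP_\beta\big(\inf_{s\le t}X_s<\alpha\big),
\]
which tends to $0$ as $\alpha\to-\infty$. A union over dyadic $t$ completes the
proof.
\end{proof}

We will use the following consequence. For fixed $\beta\le x$, the probability
measures on $(-\infty,x]$ that stochastically dominate $\mu^+_{-\infty,\beta}$ form
a tight family, and every $g\in\GG$ is uniformly integrable with respect to it.

Let $\hM$ and $\widehat I$ be the running supremum and infimum of $\hX$. Define
the \emph{exceptional sets}
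\begin{align*}
D^+&:=\{x\in\RR:\ \hP_z(\hM_{T_r}=x)>0\text{ for uncountably many }z\},\\
D^-&:=\{x\in\RR:\ \hP_z(\widehat I_{T_r}=x)>0\text{ for uncountably many }z\}.
\end{align*}
They do not depend on $r$, since exponential laws are mutually equivalent. As
$\hE_z\{e^{-r\htau_\beta}\}=\hP_z(\hM_{T_r}>\beta)$, formula \eqref{muinf} shows
that $D^+$ is the set of discontinuities of $\beta\mapsto\mu^+_{-\infty,\beta}$.
Likewise, $D^-$ is the set of discontinuities of
$\alpha\mapsto\mu^-_{\alpha,\infty}$. These maps are stochastically monotone, so
$D^+$ and $D^-$ are countable. Replacing $X$ by $-X$ reflects the projected
chains. It therefore exchanges the roles of $\mu^+$ and $\mu^-$, and turns $D^\pm$
into $-D^\mp$.

\begin{lemma}\label{contlemma}
Let $x\notin D^+$, $\gamma<x$ and $f\in C^1_c(\RR)$. Then
$\mu^\pm_{\alpha,\beta}(f)\to\mu^\pm_{\alpha,x}(f)$ as $\beta\uparrow x$, uniformly
in $\alpha\in(-\infty,\gamma]$. Symmetrically,
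$\alpha\mapsto\mu^\pm_{\alpha,\beta}$ is continuous at each point outside $D^-$.
\end{lemma}
\begin{proof}
Let $\alpha\le\gamma<\beta<x$. The expectations in \eqref{mupm} are the
probabilities of $\{\htau_\beta<\hsig_\alpha\wedge T_r\}$ and
$\{\hsig_\alpha<\htau_\beta\wedge T_r\}$. Replacing $\beta$ by $x$ changes these
events only within $\{\htau_\beta<\hsig_\alpha\wedge T_r\le\htau_x\}$. The latter
event is contained in
\[
A_\beta:=\{\htau_\beta<T_r\le\htau_x\}\cup
\{\htau_x<\infty,\ \hX_t<\gamma\text{ for some }t\in[\htau_\beta,\htau_x)\},
\]
which does not depend on $\alpha$. Integration by parts gives
\begin{equation}\label{unif}
|\mu^\pm_{\alpha,\beta}(f)-\mu^\pm_{\alpha,x}(f)|
\le\int_{-\infty}^\beta\hP_z(A_\beta)|f'(z)|\,dz+\int_\beta^x|f'(z)|\,dz .
\end{equation}
For all but countably many $z<x$ we have $\hP_z(\hM_{T_r}=x)=0$. For such $z$,
$\hE_z\{e^{-r\htau_\beta}\}\downarrow\hE_z\{e^{-r\htau_x}\}$, and hence
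$\htau_\beta\uparrow\htau_x$ a.s. So the probability of the first event in
$A_\beta$ tends to $0$. On $\{\htau_x<\infty\}$, either $\htau_\beta=\htau_x$
eventually, or $\hX_{\htau_x-}=\lim_\beta\hX_{\htau_\beta}\ge x>\gamma$. In both
cases the second event fails for $\beta$ close to $x$. Thus $\hP_z(A_\beta)\to0$,
and dominated convergence applies in \eqref{unif}.
\end{proof}

\subsection{The Main Result}

Property \eqref{star} will show that a solution of our equations lies in the
investment region. To show that it lies on the boundary of that region, we need
the following comparison.

\begin{lemma}\label{comparison}
Let $g\in\GG$ and $v[g](x)=1$. Let $(m^-,m^+)$ be a finite convex combination of
pairs $(\mu^-_{\alpha_i,x},\mu^+_{\alpha_i,x})$ with $-\infty<\alpha_i<x$. If
$m^-(g)\ge rq$, then $m^+(g)\ge r$.
\end{lemma}
\begin{proof}
Let $u^h$ be the same convex combination of the grid functions in
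\eqref{gridineq}. It is constant on $[x,\infty)$ and satisfies $u^h\ge S_hu^h$ on
$(-\infty,x]$. Moreover, $\inf u^h\to m^-(g)/r\ge q$ and $u^h(x)\to m^+(g)/r$.

Write $w=v[g]$, $\{w>q\}=(a,\infty)$ and $\Delta_h:=\sup(w-u^h)$. Since $w$ is
also constant on $[x,\infty)$, this supremum may be taken over $(-\infty,x]$. It
suffices to prove that $\limsup_{h\to0}\Delta_h\le0$.

If $a=-\infty$, then $w\le S_hw$ everywhere by Proposition \ref{char}. Hence
$\Delta_h\le e^{-rh}\Delta_h$, and $\Delta_h\le0$.

Suppose that $a$ is finite, and fix $\gamma\in(a,x)$. On $(a,\infty)$, $w$ is also
a subsolution for $\bar g:=g\vee g(a)$. Let $N$ be the process $N^w$ formed with
$\bar g$. Since $w\ge q=w(X_{\sigma_a})$, we have $N_h-N_{\sigma_a}\ge-Kh$ on
$\{\sigma_a<h\}$, where $K=rq+|g(a)|$. Therefore
\[
w(z)\le\EE_zN_{h\wedge\sigma_a}
\le G_h\bar g(z)+e^{-rh}P_hw(z)+Kh\,\PP_z(\sigma_a<h).
\]
By Lemma \ref{basic}, the right-hand side is $S_hw(z)+o(h)$, uniformly on
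$[\gamma,x]$. So $w-u^h\le e^{-rh}\Delta_h+o(h)$ on $[\gamma,x]$, while
$w-u^h\le w(\gamma)-q+o(1)$ on $(-\infty,\gamma]$. It follows that
\[
\Delta_h\le\max\Big\{\frac{o(h)}{1-e^{-rh}},\ w(\gamma)-q+o(1)\Big\}.
\]
Let $h\to0$ and then $\gamma\downarrow a$.
\end{proof}

Put $\Phi^\pm(\alpha,\beta,y):=\mu^\pm_{\alpha,\beta}(g_y)$. By \eqref{mupm},
\begin{align*}
\Phi^+(\alpha,\beta,y)&=\pi_c(\beta,y)-\int_\alpha^\beta
\hE_z\big\{e^{-r\htau_\beta};\,\htau_\beta<\hsig_\alpha\big\}\,d_z\pi_c(z,y),\\
\Phi^-(\alpha,\beta,y)&=\pi_c(\alpha,y)+\int_\alpha^\beta
\hE_z\big\{e^{-r\hsig_\alpha};\,\hsig_\alpha<\htau_\beta\big\}\,d_z\pi_c(z,y).
\end{align*}
We consider the system
\begin{equation}\label{system}
\Phi^+(\alpha,\beta,y)=r,\qquad\Phi^-(\alpha,\beta,y)=rq,\qquad\alpha<\beta .
\end{equation}
One barrier is a given real number. The unknowns are the other barrier and
$y\in(0,\infty)$. Two conventions apply to the unknown barrier.
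\begin{itemize}
\item[(C1)] It may be infinite, and $\Phi^\pm$ are then defined as monotone
limits. If $\alpha=-\infty$, the second equation becomes $\Phi^-\ge rq$. If
$\beta=\infty$, the first becomes $\Phi^+\le r$.
\item[(C2)] If the unknown barrier is $\alpha\in D^-$, then $\Phi^\pm$ stand for
$(1-\lambda)\Phi^\pm(\alpha,\beta,y)+\lambda\Phi^\pm(\alpha+,\beta,y)$, with a
common weight $\lambda\in[0,1]$ that is part of the solution. If it is
$\beta\in D^+$, we interpolate in the same way between $\beta$ and $\beta-$.
\end{itemize}
By Lemma \ref{contlemma}, interpolation outside $D^\pm$ would change nothing.
Convention (C2) is void for all the processes of Section \ref{sec4}.

\begin{theorem}\label{main}
Let $X$ be a Feller process, let Assumptions \ref{Aorder} and \ref{Aprofit} hold,
and let $q\in[0,1)$. Read \eqref{system} with conventions (C1) and (C2).
\begin{enumerate}
\item[(i)] For every $x\in\RR$, system \eqref{system} with $\beta=x$ has a
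solution, and every solution has $y=b(x)$. The investment boundary $b$ is
positive, finite, nondecreasing and right-continuous. It is continuous at every
point outside $D^+$.
\item[(ii)] Suppose that $rq>\kappa$. For every $x\in\RR$, system \eqref{system}
with $\alpha=x$ has a solution, and every solution has $y=\bar b(x)$. The
disinvestment boundary $\bar b$ is positive, finite, nondecreasing and
left-continuous. It is continuous at every point outside $D^-$.
\end{enumerate}
\end{theorem}

\begin{proof}
In Steps 1--4 we use only the following properties of $(g_y)$. Each $g_y$ lies in
$\GG$. The function $g_y(z)$ is jointly continuous and strictly decreasing in $y$.
Its limits at $y=0$ and $y=\infty$ are constants, possibly infinite, that are
respectively larger and smaller than $r$.
\medskip

\noindent\emph{Step 1: existence.} Let $m$ be a probability measure on
$(-\infty,x]$ dominating $\mu^+_{-\infty,x}$. The function $y\mapsto m(g_y)$ is
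continuous and strictly decreasing, and it equals $r$ at a unique point $Y(m)$. By
uniform integrability, $Y$ is weakly continuous on this family of measures. Set
\[
F(\alpha):=\Phi^-\big(\alpha,x,Y(\mu^+_{\alpha,x})\big),\qquad-\infty<\alpha<x .
\]
By Proposition \ref{laws}, $F$ is left-continuous with right limits. As
$\alpha\uparrow x$, both measures $\mu^\pm_{\alpha,x}$ tend to $\delta_x$, so
$F(\alpha)\to r>rq$.

If $F>rq$ everywhere, take $y=Y(\mu^+_{-\infty,x})$. Then
$y\le Y(\mu^+_{\alpha,x})$, so $\Phi^-(\alpha,x,y)\ge F(\alpha)>rq$ for all
$\alpha$. Hence $(-\infty,y)$ is a solution.

Otherwise let $\alpha:=\sup\{F\le rq\}<x$, so that
$F(\alpha)\le rq\le F(\alpha+)$. Put
$m^\pm_\lambda:=(1-\lambda)\mu^\pm_{\alpha,x}+\lambda\mu^\pm_{\alpha+,x}$. The
continuous function $\lambda\mapsto m^-_\lambda(g_{Y(m^+_\lambda)})$ runs from
$F(\alpha)$ to $F(\alpha+)$. It takes the value $rq$, and this gives a solution.
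\medskip

\noindent\emph{Step 2: every solution has $y\le b(x)$.} We use \eqref{star} with
$g=g_y$. Suppose first that $\alpha$ is finite. Let $u_{\alpha+,x}$ be a locally
uniform limit of $u_{\alpha',x}$ along a sequence $\alpha'\downarrow\alpha$, and
put $u:=(1-\lambda)u_{\alpha,x}+\lambda u_{\alpha+,x}$, with $\lambda=0$ if
$\alpha\notin D^-$. By Lemma \ref{stab}(a), $u$ is a subsolution on
$(\alpha,\infty)$ and a supersolution on $(-\infty,x)$. By \eqref{system}, $u=q$
on $(-\infty,\alpha]$ and $u=1$ on $[x,\infty)$.

If $\alpha=-\infty$, then $q\le u_{\alpha',x}\le\Phi^+(\alpha',x,y)/r$, and the
upper bound tends to $1$ as $\alpha'\to-\infty$. A subsequential limit $u$ takes
values in $[q,1]$ and equals $1$ on $[x,\infty)$. It is a subsolution on $\RR$ and
a supersolution on $(-\infty,x)$.

In both cases Proposition \ref{char} gives $u=v(\cdot,y)$. Hence
\begin{equation}\label{contact}
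v(x,y)=1,\qquad\text{and}\qquad v(\alpha,y)=q\ \text{ if }\alpha>-\infty .
\end{equation}

\noindent\emph{Step 3: every solution has $y\ge b(x)$.} We prove a statement that
will also give continuity.
\smallskip

\emph{Claim. Let $(m^-_n,m^+_n)$ be pairs as in Lemma \ref{comparison}, and let
$y_n\to y\in(0,\infty)$. Suppose that $m_n^-(g_{y_n})\ge rq$, that $m^+_n\to m$
weakly, and that $m(g_y)=r$. Then $b(x)\le y$.}
\smallskip

Suppose instead that $v(x,y')=1$ for some $y'>y$. For $\varepsilon\in(0,1)$ put
\[
f_n:=g_{y'}\vee\big((1-\varepsilon)g_{y_n}+\varepsilon rq\big),\qquad
f:=g_{y'}\vee\big((1-\varepsilon)g_{y}+\varepsilon rq\big).
\]
Then $f_n\in\GG$, $v[f_n](x)=1$ and $m^-_n(f_n)\ge rq$. Lemma \ref{comparison}
gives $m^+_n(f_n)\ge r$. The functions $f_n$ converge to $f$ locally uniformly,
and on $(-\infty,x]$ they lie between $g_{y'}$ and a constant. By uniform
integrability, $m(f)\ge r=m(g_y)$. Therefore
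\[
0\ge\frac{m(g_y-f)}{\varepsilon}
=m\Big(\frac{g_y-g_{y'}}{\varepsilon}\wedge(g_y-rq)\Big).
\]
As $\varepsilon\downarrow0$, the right-hand side increases to $r(1-q)>0$. This
contradiction proves the claim.

Now take a solution of \eqref{system}. Replace $\alpha+$ by $\alpha+1/n$, or
$\alpha=-\infty$ by $-n$. For large $n$ this gives pairs $(m_n^-,m_n^+)$ as in
Lemma \ref{comparison}, and $m^-_n(g_y)\ge rq$ by monotonicity. The measures
$m_n^+$ converge to a measure $m$ with $m(g_y)=r$. The claim gives $b(x)\le y$.
Together with Steps 1 and 2, this shows that $b(x)=y\in(0,\infty)$.
\medskip

\noindent\emph{Step 4: continuity.} We already know that $b$ is nondecreasing and
right-continuous. Let $x\notin D^+$, $\beta_n\uparrow x$, and
$y_n:=b(\beta_n)\uparrow y:=b(x-)$. Let $\alpha_n$ be the lower barrier of a
solution with $\beta=\beta_n$. If $\alpha_n$ is finite, \eqref{contact} gives
$v(\alpha_n,b(x))\le v(\alpha_n,y_n)=q$. Since $v(\cdot,b(x))$ is continuous and
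equals $1$ at $x$, there is $\gamma$ with $\sup_n\alpha_n<\gamma<x$.

Approximate each of these solutions as at the end of Step 3. For large $n$ we
obtain a finite convex combination $(\tilde m_n^-,\tilde m_n^+)$, with upper
barrier $\beta_n$ and lower barriers in $(-\infty,\gamma]$, such that
\[
\tilde m^-_n(g_{y_n})\ge rq,\qquad|\tilde m^+_n(g_{y_n})-r|\le1/n .
\]
The measures $\tilde m_n^+$ dominate $\mu^+_{-\infty,\beta_1}$. Along a
subsequence they therefore converge to a probability measure $m$ with $m(g_y)=r$.

Let $(m_n^-,m_n^+)$ be obtained by moving the upper barrier from $\beta_n$ to $x$,
keeping the weights and the lower barriers. By monotonicity,
$m_n^-(g_{y_n})\ge rq$. By Lemma \ref{contlemma}, $m^+_n\to m$. The claim gives
$b(x)\le b(x-)$, which completes the proof of (i).
\medskip

\noindent\emph{Step 5: the disinvestment boundary.} Consider the process $-X$ and
the family $\tilde g_y(z):=r(1+q)-g_{1/y}(-z)$. Its limits in $y$ are
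$r(1+q)-\kappa>r$ and $-\infty$, so Steps 1--4 apply. By Proposition \ref{char},
the new game has value $1+q-v(-z,1/y)$, and so its investment boundary is
$1/\bar b(-z)$. The new functions $\Phi^\pm$ are
$r(1+q)-\Phi^\mp(-\beta,-\alpha,1/y)$, and the new set $D^+$ is $-D^-$. Thus (i)
for these data is statement (ii).
\end{proof}

In the irreversible case neither convention needs to be carried along, and the
continuity statement is sharp.

\begin{corollary}\label{irrev}
Under the assumptions of Theorem \ref{main}, let $rq\le\kappa$. For every
$x\in\RR$, $b(x)$ is the unique positive solution $y$ of \eqref{neweq}, and $b$ is
continuous outside $D^+$. If $\pi_c(\cdot,c)$ is strictly increasing for every
$c$, then the set of discontinuities of $b$ is exactly $D^+$.
\end{corollary}
\begin{proof}
Since $\pi_c>\kappa\ge rq$, the second condition in \eqref{system} fails for
finite $\alpha$ and holds for $\alpha=-\infty$. The first then reads
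$\mu^+_{-\infty,x}(g_y)=r$, which is \eqref{neweq} by \eqref{muinf}.

Let $x\in D^+$. The measure $m:=\lim_{\beta\uparrow x}\mu^+_{-\infty,\beta}$ is
stochastically smaller than $\mu^+_{-\infty,x}$ and different from it. Passing to
the limit in the equation gives $m(g_{b(x-)})=r$. If $g_{b(x-)}$ is strictly
increasing, then $\mu^+_{-\infty,x}(g_{b(x-)})>r$, and so $b(x)>b(x-)$.
\end{proof}

\begin{remark}
The set $D^+$ can be nonempty. Let $X$ be a standard Brownian motion on
$(-\infty,0)$ that moves to the right at unit speed once it is in $[0,\infty)$.
Take $q=0$ and $\pi_c$ strictly increasing in the shock. Paths from $0$ increase,
so $g_{b(0)}(0)=r$. As $x\uparrow0$, the normalized discounted occupation measure
of $X$ up to $\tau_0$ tends to the law $m$ with density $\sqrt{2r}\,e^{\sqrt{2r}z}$
on $(-\infty,0)$. Choose $y<b(0)$ with $m(g_y)<r$. Stopping at $\tau_0$ then gives
$v(x,y)<1$ for negative $x$ near $0$. Hence $b(0-)\le y<b(0)$, and $0\in D^+$.
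\end{remark}

\subsection{Necessity of Order Preservation}\label{secconverse}

The boundaries $b$ and $\bar b$ are defined for every Feller process. We now show
that Assumption \ref{Aorder} describes exactly those shocks for which they are
always monotone.

\begin{theorem}\label{converse}
A Feller process $X$ is order preserving if and only if $b$ and $\bar b$ are
nondecreasing for every $r>0$, every $q\in[0,1)$ and every profit satisfying
Assumption \ref{Aprofit}.
\end{theorem}
\begin{proof}
One implication follows from Proposition \ref{char}. For the other, suppose that
the boundaries are always nondecreasing, and write $U_rf(x):=\EE_x\{f(X_{T_r})\}$.
\medskip

\noindent\emph{Step 1.} Let $\varphi,\psi\ge0$ be bounded and continuous, with
$\varphi$ nonincreasing and $\psi$ nondecreasing. We claim that, for $z<z'$ and
$r>0$,
\begin{equation}\label{quasi}
U_r\varphi(z)\ge\PP_z(T_r<\tau_{z'})\,U_r\varphi(z'),\qquad
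U_r\psi(z')\ge\PP_{z'}(T_r<\sigma_z)\,U_r\psi(z).
\end{equation}
Let $0<k<U_r\varphi(z')$. Take $q=0$ and
$\pi(x,c)=2\sqrt c\,\big(r+\varepsilon(k-\varphi(x))\big)$ with $\varepsilon>0$
small. Then
\[
v(x,1)=1+\varepsilon\inf_\tau\EE_x\Big\{\int_0^\tau e^{-rt}(k-\varphi(X_t))\,dt\Big\}.
\]
This function is continuous, being the uniform limit of its discrete-time
versions. By the general theory of optimal stopping (\cite{PS}, Section 2), the
first entry time $\tau^*$ into $\{v(\cdot,1)=1\}$ is optimal. The choice
$\tau=\infty$ shows that $v(z',1)<1$, that is, $b(z')<1$. As $b$ is nondecreasing,
$\tau^*\ge\tau_{z'}$. Now $v(z,1)\le1$ gives
\[
k\,\PP_z(T_r<\tau_{z'})\le k\,\PP_z(T_r<\tau^*)
\le\EE_z\{\varphi(X_{T_r});T_r<\tau^*\}\le U_r\varphi(z).
\]
This proves the first inequality. For the second, let $0<k<U_r\psi(z)$, and take
$q=1/2$ and $\pi(x,c)=2\sqrt c\,\big(rq+\varepsilon(\psi(x)-k)\big)$. For small
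$\varepsilon$ we have $0<g_1\le r$, so $\tau=\infty$ is pathwise optimal in
\eqref{game}. The same argument then applies to the maximizer's stopping problem
and to $\bar b$.
\medskip

\noindent\emph{Step 2.} Let $x<x'$, and let $f$ be bounded, continuous,
nondecreasing and constant on $[x,x']$. We claim that
\begin{equation}\label{infmon}
\limsup_{r\to\infty}r\big(U_rf(x)-U_rf(x')\big)\le0 .
\end{equation}
Up to a constant, $f=\psi-\varphi$, where $\varphi$ vanishes on $[x,\infty)$ and
$\psi$ vanishes on $(-\infty,x']$. By symmetry and scaling it suffices to treat
$f=-\varphi$ with $\varphi\le1$.

Fix $z\in(x,x')$, and let $\eta$ be the exit time from $(x,x')$. Let $t_0=0$, and
let $t_1<t_2<\dots$ be the points of an independent Poisson process of rate $r$.
The events $\{t_j<\eta,\ X_{t_{j+1}}\le x\}$ are disjoint. By \eqref{quasi} and the
Markov property, the $j$-th has probability at least
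$U_r\varphi(x')\,\PP_z(t_{j+1}<\eta)$. Summing over $j$ gives
$rU_r\varphi(x')\,\EE_z\{\eta\wedge1\}\le1$, so $rU_r\varphi(x')$ is bounded in
$r$. By \eqref{quasi} again,
\[
r\big(U_r\varphi(x')-U_r\varphi(x)\big)
\le rU_r\varphi(x')\,\PP_x(T_r\ge\tau_{x'})\longrightarrow0 .
\]

\noindent\emph{Step 3.} Let $g$ be bounded, continuous and nondecreasing. Fix
$p>0$ and put $u:=U_pg$. Apply \eqref{quasi} with rate $p$ to $\varphi=\sup g-g$,
and let $z'\to\infty$. This shows that $u(+\infty)=\sup u$. Similarly,
$u(-\infty)=\inf u$.

Suppose that $u$ is not nondecreasing. Then
$\Delta:=\sup_{z\le z'}(u(z)-u(z'))$ is positive, and it is attained at some real
$x<x'$. The function $f(z):=\sup_{s\le z}u(s)$ satisfies $u\le f\le u+\Delta$, and
it equals $u(x)=u(x')+\Delta$ on $[x,x']$. Consequently
\[
U_rf(x)-U_rf(x')\ge(U_ru-u)(x)-(U_ru-u)(x').
\]
The resolvent equation gives $U_ru-u=p(u-U_rg)/(r-p)$, so that
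$r(U_ru-u)\to p(u-g)$ pointwise as $r\to\infty$. By \eqref{infmon},
$0\ge p(\Delta+g(x')-g(x))>0$, a contradiction.

Thus every $U_p$ preserves bounded continuous nondecreasing functions. Since $X$
has no fixed times of discontinuity, $P_tg=\lim_n(U_{n/t})^ng$ is nondecreasing.
Such functions $g$ determine the stochastic order, so $X$ is order preserving.
\end{proof}

\section{Explicit Results}\label{sec4}

\subsection{L\'evy Processes}

Let $X$ be any L\'evy process. Its dual started at $z$ is $z-X$ under $\PP_0$.
Hence $\hM_{T_r}=z-I_{T_r}$, which has an atom at a given $x$ for only countably
many $z$. So $D^+=\emptyset$, and likewise $D^-=\emptyset$. By \eqref{muinf},
$\mu^+_{-\infty,x}$ is the law of $x+I_{T_r}$. Corollary \ref{irrev} therefore
gives \eqref{FSeq} and the continuity of $b$ with no condition on $X$, and so
contains Theorem 3.3 of \cite{FS}.

With resale, Theorem \ref{main} yields the following extension of the solution in
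\cite{AE}.

\begin{proposition}
Let $X$ be a L\'evy process, $q\in(0,1)$ and $\pi(x,c)=e^{ax}c^\gamma$, where
$a>0$, $\gamma\in(0,1)$ and $\log\EE_0\{e^{aX_1}\}<r$. Put
$A^\pm(w):=\int e^{az}\mu^\pm_{0,w}(dz)$. Then $A^-(w)=qA^+(w)$ has a unique root
$w>0$, and
\[
b(x)=\Big(\frac{\gamma}{r}A^+(w)\,e^{a(x-w)}\Big)^{\frac1{1-\gamma}},\qquad
\bar b(x)=b(x+w).
\]
\end{proposition}
\begin{proof}
By translation invariance,
$\Phi^\pm(\alpha,\beta,y)=\gamma y^{\gamma-1}e^{a\alpha}A^\pm(\beta-\alpha)$. By
Lemma \ref{infinite}, $A^-$ is bounded, so $\Phi^-(-\infty,\beta,y)=0<rq$. The
solution in Theorem \ref{main}(i) thus has finite $\alpha$, and $w=\beta-\alpha$ is
a root. Conversely, each root gives a solution of \eqref{system}, and parts (i)
and (ii) yield the two formulas. As $b$ is strictly increasing, the identity
$\bar b(x)=b(x+w)$ determines $w$.
\end{proof}

\subsection{Jump-Diffusions with Lipschitz Coefficients}

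Consider the equation
\begin{equation}\label{sde}
dX_t=a(X_t)\,dt+\varsigma(X_t)\,dW_t+\int j(X_{t-},e)\,\widetilde N(dt,de)+dL_t .
\end{equation}
Here $W$ is a Brownian motion, $\widetilde N$ is a compensated Poisson measure with
intensity $dt\,n(de)$, and $L$ is an arbitrary L\'evy process. The three are
independent. No ellipticity is assumed.

\begin{proposition}\label{lip}
Suppose that $a$ and $\varsigma$ are Lipschitz, that $x\mapsto j(x,\cdot)$ is a
Lipschitz map into $L^2(n)$, and that $x\mapsto x+j(x,e)$ is nondecreasing for each
$e$. Then $X$ is an order-preserving Feller process with $D^+=D^-=\emptyset$.
Hence, under Assumption \ref{Aprofit}, $b$ is continuous, and so is $\bar b$ if
$rq>\kappa$.
\end{proposition}
\begin{proof}
Under the Lipschitz conditions, \eqref{sde} has a unique nonexplosive solution,
which is strong Markov and quasi-left-continuous. Let $\delta=X'-X$ be the
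difference of two solutions driven by the same noise, so that $L$ cancels. For
$\varepsilon\ge0$ put $\phi(\delta):=((\delta-\varepsilon)^+)^2+\varepsilon^2$.

Apply It\^o's formula to $\phi(\delta_t)$, after smoothing and localization. The
drift vanishes when $\delta\le0$, because jumps preserve order. When $\delta>0$, it
is at most a constant times $\delta^2\le2\phi(\delta)$. By Gronwall's lemma,
\[
\EE\{\phi(\delta_t)\}\le e^{Kt}\phi(\delta_0),
\]
with $K$ independent of $\varepsilon$. Taking $\varepsilon=0$, and exchanging the
two solutions, proves order preservation and the Feller property.

Now take two intervals whose corresponding endpoints differ by at most
$\varepsilon$. Their projections satisfy
$\Lambda'z'-\Lambda z\le(z'-z)\vee\varepsilon$, so projecting does not increase
$\phi$. Start the two projected chains at corresponding endpoints and drive them by
the same noise. Using the estimate in both directions, we get
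$\EE\{|Z'_k-Z_k|^2\}\le4\varepsilon^2e^{Kkh}$. Therefore, if $f$ is $1$-Lipschitz
and $|f|\le1$,
\[
|\mu^\pm_{\alpha',\beta'}(f)-\mu^\pm_{\alpha,\beta}(f)|
\le2\,\EE\{1\wedge\varepsilon e^{KT_r/2}\}.
\]
The bound is uniform in the barriers and vanishes as $\varepsilon\to0$. So
$\beta\mapsto\mu^+_{-\infty,\beta}$ and $\alpha\mapsto\mu^-_{\alpha,\infty}$ are
continuous.
\end{proof}

\subsection{Mean Reversion with Upward Jumps}

Let $dX_t=-\theta X_t\,dt+dL_t$, where $\theta>0$ and $L$ is a L\'evy process
without negative jumps such that $\EE\{\log(1+|L_1|)\}<\infty$. Proposition
\ref{lip} applies. The stationary law of $X$ is that of
$\zeta:=\int_0^\infty e^{-\theta s}dL_s$. It is infinitely divisible with L\'evy
measure on $(0,\infty)$, so $\EE\{e^{-\zeta}\}<\infty$. Hence
\[
H(z):=\EE\big\{((z-\zeta)^+)^{r/\theta}\big\}
\]
is finite and continuous. A first passage argument in the spirit of
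\cite{Hadjiev} expresses the boundary through $H$.

\begin{proposition}
Let Assumption \ref{Aprofit} hold and let $rq\le\kappa$. For every $x$ with
$H(x)>0$, $b(x)$ is the unique positive solution $y$ of
\[
\int_{-\infty}^x\pi_c(z,y)\,dH(z)=rH(x).
\]
In particular, if $\pi(x,c)=e^{ax}c^\gamma$ with $a>0$, $\gamma\in(0,1)$ and
$\EE\{e^{aL_1}\}<\infty$, then for these $x$
\[
b(x)=\Big(\frac{\gamma}{rH(x)}\int_{-\infty}^xe^{az}\,dH(z)\Big)^{\frac1{1-\gamma}} .
\]
\end{proposition}
\begin{proof}
Under $\PP_x$, $X_t$ has the law of $e^{-\theta t}x+\int_0^te^{-\theta s}dL_s$. By
\eqref{dual}, the dual is the Markov process
$\hX_t=e^{\theta t}\big(z-\int_0^te^{-\theta s}dL_s\big)$, which has no upward
jumps. Let $z<x$. On $\{\htau_x=\infty\}$ we have
$z-\zeta=\lim_te^{-\theta t}\hX_t\le0$. On $\{\htau_x<\infty\}$ we have
$z-\zeta=e^{-\theta\htau_x}(x-\zeta')$, where $\zeta'$ is a copy of $\zeta$
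independent of the path up to $\htau_x$. Therefore
$H(z)=\hE_z\{e^{-r\htau_x}\}H(x)$. By \eqref{muinf}, $\mu^+_{-\infty,x}$ equals
$dH/H(x)$ on $(-\infty,x]$, and Corollary \ref{irrev} gives the equation. In the
Cobb-Douglas case, the moment condition makes $\EE_x\{e^{aX_t}\}$ bounded in $t$,
so Assumption \ref{Aprofit} holds.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AE} A.B. Abel, J.C. Eberly, Optimal investment with costly
reversibility, \emph{Rev. Econ. Stud.} 63 (1996).
\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of Bounded
Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{AMS} L. Aspirot, E. Mordecki, A. Sosa, Dynkin games for L\'evy
processes, arXiv:2410.23509.
\bibitem{BB} P. Bank, C. Baumgarten, Parameter-dependent optimal stopping
problems for one-dimensional diffusions, \emph{Electron. J. Probab.} 15 (2010).
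\bibitem{BEK} P. Bank, N. El Karoui, A stochastic representation theorem with
applications to optimization and obstacle problems, \emph{Ann. Probab.} 32 (2004).
\bibitem{Boy} S. Boyarchenko, Irreversible decisions and record-setting news
principles, \emph{Amer. Econ. Rev.} 94 (2004).
\bibitem{CST} S. Christensen, P. Salminen, B.Q. Ta, Optimal stopping of strong
Markov processes, \emph{Stochastic Process. Appl.} 123 (2013).
\bibitem{CM} F. Crocce, E. Mordecki, Optimal stopping for Markov processes with
positive jumps, arXiv:2411.08796.
\bibitem{DP} A.K. Dixit, R.S. Pindyck, \emph{Investment under Uncertainty},
Princeton University Press, 1994.
\bibitem{EP} E. Ekstr\"om, G. Peskir, Optimal stopping games for Markov
processes, \emph{SIAM J. Control Optim.} 47 (2008).
\bibitem{FP} S. Federico, H. Pham, Characterization of the optimal boundaries in
reversible investment problems, \emph{SIAM J. Control Optim.} 52 (2014).
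\bibitem{Ferrari} G. Ferrari, On an integral equation for the free-boundary of
stochastic, irreversible investment problems, \emph{Ann. Appl. Probab.} 25 (2015).
\bibitem{FS} G. Ferrari, P. Salminen, Irreversible investment under L\'evy
uncertainty: an equation for the optimal boundary, \emph{Adv. Appl. Probab.} 48
(2016). Numbering refers to arXiv:1411.2395.
\bibitem{GT} X. Guo, P. Tomecek, Connections between singular control and optimal
switching, \emph{SIAM J. Control Optim.} 47 (2008).
\bibitem{Hadjiev} D.I. Hadjiev, The first passage problem for generalized
Ornstein-Uhlenbeck processes with non-positive jumps, \emph{S\'eminaire de
Probabilit\'es XIX}, Springer, 1985.
\bibitem{Karatzas} I. Karatzas, Gittins indices in the dynamic allocation problem
for diffusion processes, \emph{Ann. Probab.} 12 (1984).
\bibitem{KW} I. Karatzas, H. Wang, Connections between bounded-variation control
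and Dynkin games, in \emph{Optimal Control and Partial Differential Equations},
IOS Press, 2001.
\bibitem{KM} H. Kaspi, A. Mandelbaum, L\'evy bandits: multi-armed bandits driven
by L\'evy processes, \emph{Ann. Appl. Probab.} 5 (1995).
\bibitem{KV} M.N. Katehakis, A.F. Veinott, The multi-armed bandit problem:
decomposition and computation, \emph{Math. Oper. Res.} 12 (1987).
\bibitem{MMO} E. Mordecki, N. Muler, F. Oli\'u, Singular control with
state-dependent costs for L\'evy processes, arXiv:2605.15993.
\bibitem{MO} E. Mordecki, F. Oli\'u, Two sided long-time optimization singular
control problems for L\'evy processes and Dynkin's games, preprint.
\bibitem{NY} K. Noba, K. Yamazaki, On singular control for L\'evy processes,
\emph{Math. Oper. Res.} 48 (2023).
\bibitem{PS} G. Peskir, A. Shiryaev, \emph{Optimal Stopping and Free-Boundary
Problems}, Birkh\"auser, 2006.
\bibitem{RS} F. Riedel, X. Su, On irreversible investment, \emph{Finance Stoch.}
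15 (2011).
\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible
Distributions}, Cambridge University Press, 1999.
\bibitem{Sexton} J. Sexton, On the role of Gittins index in singular stochastic
control: semi-explicit solutions via the Wiener-Hopf factorisation,
arXiv:1401.4109.
\bibitem{Siegmund} D. Siegmund, The equivalence of absorbing and reflecting
barrier problems for stochastically monotone Markov processes, \emph{Ann.
Probab.} 4 (1976).
\end{thebibliography}

\end{document}
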